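\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ar}{\mathcal{A}_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Closed-Loop Nash Competition for Liquidity:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Micheli, Muhle-Karbe and Neuman constructed a closed-loop Nash equilibrium for identical agents who trade on a common Ornstein--Uhlenbeck signal and share a sufficiently small linear price impact. We give a short proof of their theorem that needs no value function, asymptotic expansion or computer algebra. Integration by parts yields an exact formula for the gain from a unilateral deviation, and the equilibrium conditions reduce to one monotone scalar equation. The proof applies to every positive value of the price impact parameter. It also shows that exactly one symmetric linear feedback is an equilibrium from all initial states, when agents may deviate in a non-Markovian way.
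\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 49N70, 91A15, 91G10, 93E20
\item[JEL Classification:] C73, C61, G11
\item[Keywords:] price impact, closed-loop Nash equilibrium, calculus of variations
\end{description}

\section{Introduction}

Investors who follow the same forecast of returns tend to buy and sell at the same time, so each of them pays for the price impact of the others. A lone investor with quadratic trading costs should move at a constant relative speed towards a multiple of the frictionless portfolio~\citep{GP}. When several investors observe each other's positions, each must also consider how a trade today changes the order flow of the competitors later on. Closed-loop Nash equilibria account for this effect.

\citet*[Theorem~3.1]{MMN} proved that such an equilibrium exists in a symmetric infinite-horizon model, provided that the price impact parameter $\lambda$ is small, and they computed its value. Their proof inserts a quadratic value function into the Hamilton--Jacobi--Bellman equation. This gives ten coupled algebraic equations, which they reduce to a scalar equation involving radicals. Symbolic computations single out a solution at $\lambda=0$ among the roots of a cubic and show that it is nondegenerate. The implicit function theorem and further expansions then supply the signs needed for a verification theorem. We know of no other proof. \citet{FB} have recently used a priori bounds for a matrix Riccati equation to obtain closed-loop equilibria in a different game, with a finite horizon, transient impact and a martingale fundamental price.

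The proof given here works directly with the goal functional. If the competitors use linear feedbacks, the gain from a deviation is the sum of a linear and a quadratic term. The linear term vanishes under three conditions on the three coefficients of the feedback. One of these is linear and fixes the weight on the signal. The other two reduce to a scalar equation whose left-hand side is a product of three increasing functions. The quadratic term is then minus a sum of squares. A single integration-by-parts formula handles both terms and also gives the equilibrium value. At no point does $\lambda$ have to be small.

The model and the linear form of the feedback are those of \citet{MMN}, and the tools are familiar from other settings. Variational arguments for quadratic trading costs appear in \citet*{BSV} and \citet{BFHM}. They are applied to open-loop games by \citet{Voss} and \citet{NV}; the latter also solve for the average agent first, as we do. The additional term that the competitors' reactions contribute to a first-order condition goes back to \citet{SH}. For linear feedback equilibria in oligopolies with adjustment costs, see \citet{DM} and \citet{Reynolds}. The sign of our quadratic term comes from the positive definiteness of the exponential kernel, the property that excludes price manipulation under exponentially decaying impact~\citep*{GSS}. Our contribution is to observe that this positivity makes the closed-loop best-response problem concave, and to find the variable in which the equilibrium condition is monotone.

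Section~\ref{sec:model} recalls the game and Section~\ref{sec:results} states the theorem. Section~\ref{sec:comparison} compares the resulting formulas with two benchmarks, and Section~\ref{sec:heuristics} explains the idea of the argument. The complete proof is in Section~\ref{sec:proofs}; it uses neither of the two preceding sections nor any result of \citet{MMN}.

\section{Model}\label{sec:model}

\subsection{Financial Market}

Let $W$ be a Brownian motion on a filtered probability space, and fix constants $\beta,\sigma,\rho,\gamma,\lambda>0$. The expected return of a risky asset is the signal
\[
d\mu_t=-\beta\mu_t\,dt+\sigma\,dW_t,\qquad \mu_0\in\R .
\]
For progressively measurable processes we write
\[
\ip{X}{Y}=\E\Big[\int_0^\infty e^{-\rho t}X_tY_t\,dt\Big],\qquad \|X\|^2=\ip{X}{X},\qquad \Ar=\{X:\|X\|<\infty\}.
\]
Since $\E[\mu_t^2]\le\mu_0^2+\sigma^2/(2\beta)$, we have $\mu\in\Ar$.

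\subsection{Agents}

There are $N\ge2$ agents with absolutely continuous positions $\varphi=(\varphi^1,\dots,\varphi^N)$ and average position $\bar\varphi=\frac1N\sum_i\varphi^i$. Their trading shifts the execution price by $\lambda\sum_i\dot\varphi^i$, and agent $n$ maximizes
\begin{equation}\label{eq:goal}
J^n(\varphi)=\ip{\mu}{\varphi^n}-\frac\gamma2\|\varphi^n\|^2-\lambda\Big\langle\dot\varphi^n,\sum_{i=1}^N\dot\varphi^i\Big\rangle .
\end{equation}

\subsection{Nash Equilibrium}

A feedback $f:\R^{1+N}\to\R^N$ is \emph{admissible} if, for every initial state $(\mu_0,\varphi_0)\in\R^{1+N}$, the equation $\dot\varphi=f(\mu,\varphi)$ has a unique solution, and all $\varphi^i,\dot\varphi^i$ lie in $\Ar$. A \emph{deviation} of agent $n$ is an absolutely continuous $\R^N$-valued process $\psi$ such that $\psi_0=\varphi_0$, all $\psi^i,\dot\psi^i$ lie in $\Ar$, and
\[
\dot\psi^i=f^i(\mu,\psi)\qquad\text{for } i\neq n .
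\]
Thus agent $n$ trades freely, and the others react through their feedbacks.

\begin{definition}[Closed-Loop Nash Equilibrium]\label{def:nash}
An admissible feedback is a \emph{closed-loop Nash equilibrium} if $J^n(\psi)\le J^n(\varphi)$ for every initial state, every agent $n$ and every deviation $\psi$ of that agent.
\end{definition}

This implies the equilibrium property in \citet[Definition~2.4]{MMN}, where the deviating agent also uses a feedback and the initial positions agree. We call a feedback \emph{symmetric linear} if, for some real $a,M,L$, it reads
\begin{equation}\label{eq:feedback}
\dot\varphi^n=a\mu-M\bar\varphi-L(\varphi^n-\bar\varphi),\qquad n=1,\dots,N .
\end{equation}
The coefficients in \citet[(5.1)]{MMN} are $\bar a=a$, $\bar b=(L-M)/N$ and $\bar c=L-\bar b$.

\section{Main Results}\label{sec:results}

The equilibrium is described by the equation
\begin{equation}\label{eq:root}
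\Big(1-\frac1r\Big)\,(r+N)\,\big((1+\eps)r+N-1\big)=N^2,\qquad\text{where }\eps=\frac{N\lambda\rho^2}{2\gamma}.
\end{equation}
The left-hand side is nonpositive on $(0,1]$. On $[1,\infty)$ its three factors are nonnegative and strictly increasing, and their product runs from $0$ to $\infty$. Hence \eqref{eq:root} has exactly one positive root $r$, and $r>1$. Set
\begin{equation}\label{eq:constants}
\begin{aligned}
\theta&=\frac{(N-1)(r-1)}{r+2N-1}, &\qquad M&=\sqrt{\frac{\gamma}{(N+1+\theta)\lambda}+\frac{\rho^2}{4}}-\frac\rho2,\\
L&=rM+\frac{(r-1)\rho}{2}, & q&=\frac{(N-1)M+L}{N}.
\end{aligned}
\end{equation}
Then $0<\theta<N-1$ and $0<M<q<L$. Finally, put
\begin{equation}\label{eq:aim}
M_{rate}=M,\qquad
M_{aim}=\bigg(1+\beta\,\frac{N+1+\theta q/(\rho+\beta+q)}{(\rho+M)(N+1+\theta)}\bigg)^{-1},\qquad
a=\frac{M_{rate}M_{aim}}{\gamma}.
\end{equation}

\begin{theorem}[Closed-Loop Nash Equilibrium]\label{thm:main}
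Let $N\ge2$ and $\beta,\sigma,\rho,\gamma,\lambda>0$.
\begin{itemize}
\item[\textbf{(i)}] The feedback \eqref{eq:feedback} with the constants \eqref{eq:constants}--\eqref{eq:aim} is a closed-loop Nash equilibrium. If the initial positions agree, the equilibrium trading rates are
\begin{equation}\label{eq:rates}
\dot\varphi^n_t=M_{rate}\Big(M_{aim}\frac{\mu_t}{\gamma}-\varphi^n_t\Big),\qquad n=1,\dots,N,
\end{equation}
with $M_{rate}>0$ and $0<M_{aim}<1$.
\item[\textbf{(ii)}] If $\mu_0=0$ and $\varphi_0=0$, each agent obtains
\begin{equation}\label{eq:value}
J^n(\varphi)=\frac{\sigma^2}{\rho(\rho+2\beta)}\bigg[\frac{(1+2\lambda NMa)\,a}{\rho+\beta+M}
-a^2\bigg(\lambda N+\frac{\gamma+2\lambda NM^2}{(\rho+2M)(\rho+\beta+M)}\bigg)\bigg].
\end{equation}
\item[\textbf{(iii)}] No other symmetric linear feedback is an equilibrium in the sense of Definition~\ref{def:nash}.
\end{itemize}
\end{theorem}

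With $M=M_{rate}$ and $a=M_{rate}M_{aim}/\gamma$ inserted, \eqref{eq:value} is formula (3.2) of \citet{MMN}. Parts (i) and (ii) therefore contain their Theorem~3.1, without the restriction on $\lambda$.

\begin{remark}
For small $\lambda$, the feedback in Theorem~\ref{thm:main} is the one constructed by \citet{MMN}, also off the equilibrium path. Indeed, their Proposition~6.8 and Remark~6.2 state that agent~$1$ cannot gain from a deviation, Markovian or not, whenever $\varphi^2_0=\dots=\varphi^N_0$. Our proof of (iii) uses only such initial states.
\end{remark}

\section{Comparison to Two Benchmarks}\label{sec:comparison}

\paragraph{Trading Rates}
For equal initial positions, the open-loop equilibrium and the central-planner solution also have the form \eqref{eq:rates}; see \citet[Section~4]{MMN}. The open-loop constants and value are obtained by putting $\theta=0$ in the formulas for $M$ and $M_{aim}$ and using \eqref{eq:value}. The planner's speed is obtained by putting $\theta=N-1$. Since $0<\theta<N-1$, the ordering found numerically in that paper holds for all parameter values:
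\[
M^{\mathrm{CP}}_{rate}<M_{rate}<M^{\mathrm{OL}}_{rate}.
\]

\paragraph{Many Agents}
The last factor in \eqref{eq:root} exceeds $N$. Thus $(r-1)(r+N)<Nr$, that is, $r(r-1)<N$, and so $\theta<(r-1)/2<\sqrt N/2$. Let $N\to\infty$ with $N\lambda$ and the other parameters fixed. Since $\theta/N=O(N^{-1/2})$ and $0<q/(\rho+\beta+q)<1$, the constants $M_{rate}$ and $M_{aim}$ converge at rate $O(N^{-1/2})$ to the same limits as their open-loop counterparts. So does the value \eqref{eq:value}, which is a smooth function of them. This confirms the convergence conjectured in \citet[Section~4.3]{MMN}. We do not address their further question of formulating a limiting game.

\section{Heuristics for the Equilibrium Conditions}\label{sec:heuristics}

Under \eqref{eq:feedback}, the average position reverts at speed $M$, and the differences between agents revert at speed $L$. An agent's marginal gain from holding an extra share is a linear combination of the signal, the average position and the agent's distance from that average. All three coefficients should vanish. The last two do not involve $a$, and each gives an equation of single-agent type,
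\[
\text{speed}\times(\rho+\text{speed})\times\text{effective price impact}=\gamma .
\]
The two effective impacts include the cost of the competitors' reaction. Both depend on $(M,L)$ only through the ratio $r=(\rho+2L)/(\rho+2M)$, which is therefore the natural unknown.

When $L>M$, an extra purchase triggers purchases by the competitors that fade exponentially. To the deviating agent this looks like additional transient price impact. Its cost is nonnegative, so the first-order conditions should be sufficient.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

We begin with integration by parts in $\Ar$.

\begin{lemma}\label{lem:parts}
Let $dX=\alpha\,dt+\xi\,dW$ and $dY=\alpha'dt+\xi'dW$, where $\xi,\xi'$ are constants, $X,Y,\alpha,\alpha'\in\Ar$ and $Y_0=0$. Then
\[
\rho\ip{X}{Y}=\ip{\alpha}{Y}+\ip{X}{\alpha'}+\xi\xi'/\rho .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\rho t}X_tY_t$. The stochastic integral is a martingale because $X,Y\in\Ar$, so
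\[
e^{-\rho T}\E[X_TY_T]=\E\int_0^Te^{-\rho t}\big(\alpha_tY_t+X_t\alpha'_t+\xi\xi'-\rho X_tY_t\big)\,dt .
\]
By the Cauchy--Schwarz inequality, the right-hand side converges as $T\to\infty$ and the left-hand side is integrable in $T$. The limit is therefore zero.
\end{proof}

For the rest of this subsection, $a\in\R$ and $M,L>-\rho/2$ are arbitrary. The system \eqref{eq:feedback} decouples into
\begin{equation}\label{eq:modes}
\tfrac{d}{dt}\bar\varphi=a\mu-M\bar\varphi,\qquad \tfrac{d}{dt}(\varphi^n-\bar\varphi)=-L(\varphi^n-\bar\varphi).
\end{equation}
If $\dot X=Z-sX$ with $X_0\in\R$, $Z\in\Ar$ and $s>-\rho/2$, then $X_t=e^{-st}X_0+\int_0^te^{-s\tau}Z_{t-\tau}\,d\tau$. A delay by $\tau$ multiplies the norm of $Z$ by $e^{-\rho\tau/2}$, so Minkowski's inequality gives
\begin{equation}\label{eq:bound}
\|X\|\le\frac{|X_0|}{\sqrt{\rho+2s}}+\frac{\|Z\|}{s+\rho/2}<\infty .
\end{equation}
Hence the feedback \eqref{eq:feedback} is admissible. Define
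\begin{equation}\label{eq:pq}
p=\frac{(N-1)(L-M)}{N},\qquad q=L-p,\qquad \theta=\frac{p}{\rho+M+q},\qquad \eta=\frac{p}{\rho+L+q},
\end{equation}
\[
A=(\rho+M)(N+1+\theta),\qquad B=(\rho+L)(1+\eta),\qquad C=N+1+\frac{\theta q}{\rho+\beta+q}.
\]
As a convex combination of $M$ and $L$, the number $q$ exceeds $-\rho/2$, so all denominators are positive. This $q$ agrees with \eqref{eq:constants}, and Lemma~\ref{lem:algebra} will show the same for $\theta$. The next lemma computes the gain from a deviation exactly.

\begin{lemma}\label{lem:gain}
Let $\psi$ be a deviation of agent $1$ from \eqref{eq:feedback}, and put $h=\psi^1-\varphi^1$ and $w=\sum_{i\ge2}(\psi^i-\varphi^i)$. Then
\begin{equation}\label{eq:gain}
J^1(\psi)-J^1(\varphi)=\ip{G}{h}-\frac\gamma2\|h\|^2-\lambda\|\dot h\|^2-\lambda\ip{\dot h}{\dot w},
\end{equation}
where
\begin{equation}\label{eq:G}
G=\big(1-\lambda a(A+\beta C)\big)\mu+(\lambda MA-\gamma)\bar\varphi+(\lambda LB-\gamma)(\varphi^1-\bar\varphi).
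\end{equation}
Moreover,
\begin{equation}\label{eq:sign}
2p\ip{\dot h}{\dot w}=(\rho+2q)\|\dot w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $h_0=w_0=0$, and the deviation changes the average position by $(h+w)/N$. Summing \eqref{eq:feedback} over the agents $2,\dots,N$ gives
\begin{equation}\label{eq:reaction}
\dot w=p(h+w)-Lw=ph-qw .
\end{equation}
In particular, $\dot w$ starts at zero and has derivative $p\dot h-q\dot w\in\Ar$. Lemma~\ref{lem:parts} with $X=Y=\dot w$ is \eqref{eq:sign}.

Put $u=a\mu-M\bar\varphi$ and $v=-L(\varphi^1-\bar\varphi)$, so that $\dot\varphi^1=u+v$ and $\sum_i\dot\varphi^i=Nu$. Expanding \eqref{eq:goal} yields the three quadratic terms in \eqref{eq:gain} and the linear term
\begin{equation}\label{eq:linear}
\ip{\mu-\gamma\varphi^1}{h}-\lambda\ip{(N+1)u+v}{\dot h}-\lambda\ip{u+v}{\dot w}.
\end{equation}
By \eqref{eq:modes}, each of $X=\mu,u,v$ has constant volatility and drift $-(sX+c\mu)$, where $(s,c)=(\beta,0)$, $(M,a\beta)$, $(L,0)$, respectively. Lemma~\ref{lem:parts} therefore gives
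\begin{equation}\label{eq:first}
\ip{X}{\dot Y}=(\rho+s)\ip{X}{Y}+c\ip{\mu}{Y}\qquad\text{for }Y=h\text{ and }Y=w .
\end{equation}
For $Y=w$, equation \eqref{eq:reaction} turns this into
\[
(\rho+s+q)\ip{X}{w}=p\ip{X}{h}-c\ip{\mu}{w};\qquad\text{in particular,}\quad \ip{\mu}{w}=\frac{p\ip{\mu}{h}}{\rho+\beta+q}.
\]
Consequently,
\begin{equation}\label{eq:second}
\ip{X}{\dot w}=p\ip{X}{h}-q\ip{X}{w}
=\frac{p}{\rho+s+q}\Big((\rho+s)\ip{X}{h}+\frac{cq}{\rho+\beta+q}\ip{\mu}{h}\Big).
\end{equation}
Apply \eqref{eq:first} with $Y=h$, and \eqref{eq:second}, to $X=u$ and $X=v$:
\[
(N+1)\ip{u}{\dot h}+\ip{u}{\dot w}=\ip{Au+a\beta C\mu}{h},\qquad
\ip{v}{\dot h}+\ip{v}{\dot w}=\ip{Bv}{h}.
\]
Thus \eqref{eq:linear} equals $\ip{\mu-\gamma\varphi^1-\lambda(Au+Bv+a\beta C\mu)}{h}$, which is $\ip{G}{h}$ by the definitions of $u$ and $v$.
\end{proof}

We now make the last two coefficients of $G$ vanish.

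\begin{lemma}\label{lem:algebra}
The equations $\lambda MA=\gamma$ and $\lambda LB=\gamma$ have exactly one solution with $M,L>-\rho/2$. For this solution, $\theta,M,L,q$ are given by \eqref{eq:constants}.
\end{lemma}

\begin{proof}
Write $\rho+2M=k$ and $\rho+2L=rk$, so that $(k,r)$ ranges over $(0,\infty)^2$. Then
\[
p=\frac{(N-1)(r-1)}{2N}\,k,\qquad \rho+M+q=\frac{r+2N-1}{2N}\,k,\qquad \rho+L+q=\frac{(N+1)r+N-1}{2N}\,k .
\]
Hence $\theta$ is the function of $r$ in \eqref{eq:constants}, and
\[
N+1+\theta=\frac{2N(r+N)}{r+2N-1},\qquad 1+\eta=\frac{2Nr}{(N+1)r+N-1}.
\]
Since $4M(\rho+M)=k^2-\rho^2$ and $4L(\rho+L)=r^2k^2-\rho^2$, the two equations become
\[
\frac{N\lambda}{2\gamma}\,k^2=\eps+1+\frac{N-1}{r+N},\qquad
\frac{N\lambda}{2\gamma}\,r^2k^2=\eps+N+1+\frac{N-1}{r}.
\]
For each $r>0$, the first one determines $k>0$ uniquely and gives the formulas for $M$ and $L$ in \eqref{eq:constants}. Subtracting the second from $r^2$ times the first leaves
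\begin{align*}
0&=(r^2-1)(1+\eps)+\frac{(N-1)r^2}{r+N}-N-\frac{N-1}{r}\\
&=(r^2-1)\Big(1+\eps+\frac{N-1}{r}\Big)-\frac{N^2(r+1)}{r+N}.
\end{align*}
Multiplied by $(r+N)/(r+1)$, this is \eqref{eq:root}, which has exactly one positive root.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
Take the constants \eqref{eq:constants}--\eqref{eq:aim}. As $0<M<L$, the feedback is admissible and $p,q>0$. Lemma~\ref{lem:algebra} gives $\lambda MA=\lambda LB=\gamma$. By \eqref{eq:aim}, $M_{aim}=A/(A+\beta C)\in(0,1)$, so $\lambda a(A+\beta C)=\lambda MA/\gamma=1$. Thus $G=0$, and Lemma~\ref{lem:gain} shows that, for every initial state and every deviation of agent~$1$,
\[
J^1(\varphi)-J^1(\psi)=\frac\gamma2\|h\|^2+\lambda\|\dot h\|^2+\frac{\lambda(\rho+2q)}{2p}\|\dot w\|^2\ \ge\ 0 .
\]
By symmetry, the same holds for every agent. If the initial positions agree, then $\varphi^n=\bar\varphi$ by \eqref{eq:modes}, and \eqref{eq:feedback} becomes \eqref{eq:rates}.
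\end{proof}

\begin{proof}[Proof of (ii)]
Lemma~\ref{lem:parts}, applied to the pairs $(\mu,\mu)$, $(\mu,\bar\varphi)$ and $(\bar\varphi,\bar\varphi)$, gives
\[
\|\mu\|^2=\frac{\sigma^2}{\rho(\rho+2\beta)},\qquad
\ip{\mu}{\bar\varphi}=\frac{a\|\mu\|^2}{\rho+\beta+M},\qquad
\|\bar\varphi\|^2=\frac{2a\ip{\mu}{\bar\varphi}}{\rho+2M}.
\]
Every agent holds $\bar\varphi$ and trades at rate $a\mu-M\bar\varphi$, so
\[
J^n(\varphi)=(1+2\lambda NMa)\ip{\mu}{\bar\varphi}-\lambda Na^2\|\mu\|^2-\tfrac12(\gamma+2\lambda NM^2)\|\bar\varphi\|^2 .
\]
Substituting the three moments gives \eqref{eq:value}.
\end{proof}

This proves the theorem of \citet{MMN} for all $\lambda>0$. It remains to establish the additional uniqueness statement.

\begin{proof}[Proof of (iii)]
Let \eqref{eq:feedback} be an equilibrium for some real $a,M,L$. Consider initial states with $\varphi^2_0=\dots=\varphi^N_0$; for these, $(\mu_0,\bar\varphi_0,\varphi^1_0-\bar\varphi_0)$ still ranges over all of $\R^3$. By \eqref{eq:modes}, the functions $e^{-Mt}$ and $e^{-Lt}$ arise as differences of solutions started from two such states. Admissibility places them in $\Ar$, so $M,L>-\rho/2$.

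Let $h\in C_c^1((0,\infty))$ be deterministic, and let $w$ solve \eqref{eq:reaction} with $w_0=0$. Then $w,\dot w\in\Ar$ by \eqref{eq:bound}. Hence $\psi^1=\varphi^1+h$ and $\psi^i=\varphi^i+w/(N-1)$, $i\ge2$, define a deviation of agent~$1$. Replacing $(h,w)$ by $(\delta h,\delta w)$ in \eqref{eq:gain}, with small $\delta$ of either sign, forces $\ip{G}{h}=0$. As $h$ is arbitrary and $t\mapsto\E[G_t]$ is continuous, $G_0=0$. This holds for all the initial states considered, so the three coefficients in \eqref{eq:G} vanish. Lemma~\ref{lem:algebra} now determines $M$ and $L$, and the equation $\lambda a(A+\beta C)=1$ determines $a$.
\end{proof}

\end{document}
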